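# Deciding Visibly One-Counter Definability of Deterministic Visibly Pushdown Automata in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bárány, Löding and Serre showed how to decide whether a visibly pushdown automaton is equivalent to a visibly one-counter automaton, with an upper bound of several exponentials. We solve this problem in polynomial time for deterministic and, more generally, unambiguous automata on well-matched words. The algorithm also finds the least threshold up to which the counter has to be tested, and it constructs an automaton with this threshold in the form of Boolean circuits. For nondeterministic automata the problem is EXPTIME-complete.

## 1 Introduction

This paper determines how hard it is to find out whether the stack of a *visibly pushdown automaton* [1] can be replaced by a counter. In such an automaton each input symbol prescribes a push, a pop, or no stack operation. A *visibly one-counter automaton* keeps only the height of the stack and can test it up to some threshold $m$. For $m=0$ it is a finite automaton that may rely on its input being well matched.

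The question comes from the validation of streamed documents. Segoufin and Vianu [16] asked which DTDs can be validated by a finite automaton on well-formed input (see also [15]). For the XML encoding, in which closing tags carry labels, Bednarczyk [4] recently proved this undecidable. Regular separability of two visibly pushdown languages is undecidable as well [9]. In the *term encoding*, which resembles JSON, there is only one closing symbol. There the question asks for a visibly one-counter automaton with threshold zero. Bárány, Löding and Serre [2] proved that the existence of a visibly one-counter automaton is decidable, with or without a prescribed threshold.

Neider and Löding [13] note that the bound obtained in [2] consists of several exponentials. This led them to look for the one-counter automaton by active learning. Their learner is polynomial in parameters of the behavior graph of the language, among them its width. Mathew, Penelle and Sreejith [12] learn deterministic one-counter automata from membership queries and minimal counterexamples, in time polynomial in the smallest such automaton. Both methods presuppose that a one-counter automaton exists. Moreover, the width can be exponential in the size of a deterministic visibly pushdown automaton.

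Related problems are better understood. Löding and Spinrath [10] decide in polynomial time whether a deterministic visibly pushdown automaton accepts a regular language, which for a well-matched language forces bounded height. Barloy, Murlak and Paperman [3] characterize finite-state validation for tree languages defined by conditions on paths. Czarnetzki, Krebs and Lange [7] give profinite equations that are necessary for being a visibly one-counter language, and others that are necessary for threshold zero. To our knowledge, the bound of [2] for the general problem has not been improved.

We show that for deterministic and unambiguous automata, *polynomial time* suffices to decide whether an equivalent visibly one-counter automaton exists, to compute its least threshold, and to construct it (Theorem 1). It may need exponentially many states, so we output circuits for its transition functions. Consequently, if a DTD with deterministic content automata can be validated in constant memory under the term encoding, then polynomially many bits and polynomial time per symbol are enough, and such a validator can be found in polynomial time.

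The proof uses linear algebra over the two-element field. We show that all deep contexts are generated by polynomially many short loops, using the argument behind Ufnarovskij's independence theorem [19, 5]. From these loops we obtain two families of pumping identities. They are in the spirit of [2, 7], but they are both complete and testable in polynomial time. If they hold, all but the top of the stack can be replaced by a short linear fingerprint. When the automaton pops into the forgotten part, it continues with a *linear combination* of stacks that has the right fingerprint, stored as a tensor train [14].

Section 2 sets up the linear framework and finds the loops. Section 3 contains the identities, the construction, and the consequences for complexity, validation and learning. Section 4 concludes.

## 2 Definitions and Notation

The alphabet $\Sigma$ is partitioned into *calls* $\Sigma_c\neq\emptyset$, *returns* $\Sigma_r\neq\emptyset$ and *internal symbols* $\Sigma_{int}$. The *counter value* $\mathsf{cv}(w)$ of a word is its number of calls minus its number of returns. The *height* of $w$ is the maximum of $\mathsf{cv}(p)$ over its prefixes $p$, and its *dip* is the maximum of $-\mathsf{cv}(p)$. A word is *balanced* if its counter value is $0$, and *well matched* if its dip is $0$ too. All languages in this paper are subsets of the set $\mathit{WM}$ of well-matched words.

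**Automata.** A visibly pushdown automaton (VPA) pushes one symbol on a call, pops and reads one symbol on a return, and ignores the stack on an internal symbol [1]. It accepts by final state and empty stack. It is *unambiguous* if no word has two accepting runs.

**Definition 1 ([2]).** *An $m$-VCA consists of a finite set $Q$ of states, an initial state, a set of final states, and functions $\delta_0,\dots,\delta_m\colon Q\times\Sigma\to Q$. After a prefix $p$ it reads the next symbol with $\delta_{\min(m,\mathsf{cv}(p))}$. It accepts the well-matched words that lead to a final state.*

A language is *$m$-VCA-acceptable* if some $m$-VCA accepts it, and *VCA-acceptable* if this holds for some $m$. We call an $m$-VCA *succinct* if its states are bit strings of a fixed length and its transition functions and final states are given by Boolean circuits.

**Linear Representations.** All vector spaces are over $\mathbb F_2$. A product of subspaces means the span of the products of their elements. Our algorithm takes the following kind of input, a form of weighted VPA (cf. [8]).

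**Definition 2.** *A* linear representation *consists of a finite-dimensional associative algebra $V$ with unit $1$, elements $[a]\in V$ for $a\in\Sigma_{int}$, linear maps $e_{c,r}\colon V\to V$ for $c\in\Sigma_c$ and $r\in\Sigma_r$, and a linear functional $\lambda$ on $V$. The* value *of a well-matched word is determined by*
$$[\varepsilon]=1,\qquad [ww']=[w][w'],\qquad [cwr]=e_{c,r}[w].$$
*The represented language is $\{w\in \mathit{WM}\mid\lambda[w]=1\}$.*

**Lemma 1.** *From an unambiguous VPA with $n$ states one can compute in polynomial time a linear representation of its language of dimension $n^2$.*

*Proof (of Lemma 1).* Let $[w]$ be the $n\times n$ matrix that counts, modulo 2, the runs on $w$ between each pair of states. Then $e_{c,r}(M)=\sum_\gamma C_\gamma MR_\gamma$, where $C_\gamma$ is the matrix of $c$-transitions pushing $\gamma$ and $R_\gamma$ is the matrix of $r$-transitions popping $\gamma$. The functional $\lambda$ adds the entries from initial to final states. □

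From now on we fix a representation of a language $L$. By closing $\{1\}\cup\{[a]\mid a\in\Sigma_{int}\}$ under the operations and keeping only linearly independent elements, we may assume that $V$ has a basis consisting of values of words. Let $d=\dim V$. The case $d=0$ is trivial, so let $d\ge1$. "Polynomial" means polynomial in $d$ and $|\Sigma|$. Put
$$N=d^2,\qquad D=d^5,\qquad \omega=D\cdot|GL_D(\mathbb F_2)|.$$
For every square matrix $M$ of size at most $D$, the power $M^\omega$ is idempotent, as one sees by splitting $M$ into a nilpotent and an invertible part. The number $\omega$ has polynomially many bits, so such powers can be computed by repeated squaring.

**Contexts.** An *up-block* is a word $wc$ and a *down-block* is a word $rw$, where $w\in \mathit{WM}$, $c\in\Sigma_c$ and $r\in\Sigma_r$. Let $X=V^{\Sigma_c}$ and $Y=V^{\Sigma_r}$. For $\mu\in V$ we write $\mu c\in X$ and $r\mu\in Y$ for the vectors with $\mu$ in the indicated component and zeros elsewhere. The blocks $wc$ and $rw$ have the values $[w]c$ and $r[w]$. We fix bases of $X$ and $Y$ consisting of values of blocks, the *basis blocks*. Algorithms handle only the values, never the underlying words.

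Define a bilinear map $T\colon X\times Y\to\mathrm{End}(V)$ by
$$T(\mu c,r\mu')(\nu)=\mu\, e_{c,r}(\nu)\,\mu'.$$
A *context of depth $h$* is a pair $(u,z)$ of a sequence $u=x_1\dots x_h$ of up-blocks and a sequence $z=y_1\dots y_h$ of down-blocks. We write $|u|=h$, $\bar z=y_h\dots y_1$, and $T(u,z)=T(x_1,y_1)\cdots T(x_h,y_h)$. Then
$$[u\,w\,\bar z]=T(u,z)[w]\qquad\text{for } w\in \mathit{WM}.$$
The operator $T(u,z)$ is linear in the value of each block. Hence $T(\xi,z)$ is defined for all $\xi\in X^{\otimes h}$ and $z\in Y^h$.

A balanced word $\beta$ with dip $j\ge1$ can be written as $\beta=w_0\,\bar v\,v'\,w_1$. Here $w_0$ and $w_1$ are its longest well-matched prefix and suffix, $v$ consists of $j$ down-blocks, and $v'$ consists of $j$ up-blocks. For a context $(u,z)=(u'u'',z'z'')$ with $|u''|=|z''|=j$ we have
$$[u\,\beta\,\bar z]=T(u',z')\big(T(u'',v)[w_0]\cdot T(v',z'')[w_1]\big).\tag{1}$$
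This is linear in $[w_0]$, in $[w_1]$ and in every block, so we also use it for arbitrary vectors in these places.

Let $J_k$ be the span of the operators of all contexts of depth at least $k$. The chain $J_0\supseteq J_1\supseteq\cdots$ satisfies $J_{k+1}=J_1J_k$ and $\dim J_0\le N$. It is therefore constant from $k=N$ on. We put
$$J=J_N,\qquad \Phi=\lambda J,\qquad I=JV.$$
Then $J$ is a two-sided ideal of the algebra $J_0$. For *every* $k\ge N$, the space $\Phi$ is spanned by the functionals $\lambda T(u,z)$ with $|u|\ge k$, and $I$ is spanned by the values of the well-matched words of height at least $k$. Bases of these spaces can be computed in polynomial time. A breadth-first search gives a basis of $J_0$ consisting of operators of contexts of depth less than $N$.

**Stacks.** A *stack of level $h$* is an element of $X^{\otimes h}\otimes V$. It is *plain* if it is given as one product $x_1\otimes\dots\otimes x_h\otimes\mu$. Symbols act linearly on stacks by
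$$(u\otimes\mu)\cdot a=u\otimes\mu[a],\qquad (u\otimes\mu)\cdot c=u\otimes\mu c\otimes1,\qquad (u\otimes x\otimes\mu)\cdot r=u\otimes T(x,r)\mu .$$
Thus $(u\otimes\mu)\cdot w=u\otimes\mu[w]$ for $w\in \mathit{WM}$.

For a functional $\varphi$ on $V$, $z\in Y^h$ and $\nu\in V$, let
$$\langle u\otimes\mu\mid z,\nu\rangle_\varphi=\varphi\,T(u,z)(\mu\nu),$$
extended linearly to all stacks of level $h$. If $\beta$ is balanced with dip at most $|u|$, then $\langle(u\otimes1)\cdot\beta\mid z,1\rangle_\varphi=\varphi[u\beta\bar z]$. Two stacks of the same level are *$\varphi$-equivalent* if they give the same result for all $z$ and $\nu$. Symbols preserve $\varphi$-equivalence, because
$$\begin{aligned}\langle s\cdot a\mid z,\nu\rangle_\varphi&=\langle s\mid z,[a]\nu\rangle_\varphi,\\ \langle s\cdot c\mid zy,\nu\rangle_\varphi&=\langle s\mid z,T(c,y)\nu\rangle_\varphi,\\ \langle s\cdot r\mid z,\nu\rangle_\varphi&=\langle s\mid z\,(r\nu),1\rangle_\varphi.\end{aligned}\tag{2}$$

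**Finding Loops.** A *loop* is a context $(x,y)$ of basis blocks whose depth lies between $1$ and $N$. Its *rotation* is obtained by moving the first block of $x$ and the first block of $y$ to the respective ends.

**Lemma 2.** *One can compute in polynomial time a set $\mathcal L$ of at most $N^2$ loops, closed under rotation, such that $J$ is spanned by the operators $A\,T(x,y)^\omega A'$ with $A,A'\in J_0$ and $(x,y)\in\mathcal L$.*

We add loops one at a time. To find the next one, we follow the lexicographically least infinite context that is not yet accounted for. It is ultimately periodic by the argument of [19, 5], which we include.

*Proof (of Lemma 2).* Regard contexts of basis blocks as words over the set $\Delta$ of pairs of basis blocks, and order $\Delta$. Let $J'$ be the ideal of $J_0$ generated by the $\omega$-th powers of the operators of the loops found so far. Since $\omega\ge N$, we have $J'\subseteq J$. Suppose that $J'\ne J$.

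Call $p\in\Delta^*$ *live* if $T(p)J\not\subseteq J'$. The empty word is live. Since $J=\sum_{\sigma\in\Delta}T(\sigma)J$, every live word has a live extension by one letter. Always choosing the least such letter gives an infinite word $\alpha$. No prefix of $\alpha$ has its operator in $J'$. Every lexicographically smaller infinite word has a prefix that is not live, so all its sufficiently long prefixes have their operators in $J'$.

Write $\alpha=p_i\alpha_i$, where $p_i$ has length $i$. As $\dim\mathrm{End}(V)=N$, there is a nonempty $S\subseteq\{0,\dots,N\}$ with $\sum_{i\in S}T(p_i)=0$. Assume that $\alpha_0,\dots,\alpha_N$ are distinct, and choose $k\in S$ with $\alpha_k$ least. For every other $i\in S$ we have $p_i\alpha_k<p_i\alpha_i=\alpha$. Hence $T(p_iq)\in J'$ for all these $i$ and a sufficiently long prefix $q$ of $\alpha_k$. The linear relation gives $T(p_kq)\in J'$, although $p_kq$ is a prefix of $\alpha$. This is a contradiction.

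So $\alpha_i=\alpha_k$ for some $i<k\le N$, and $\alpha=p_i\ell\ell\ell\cdots$ for a nonempty factor $\ell$ of $p_N$. In particular $T(\ell)^\omega\notin J'$. We compute $p_N$, test its factors, and add such a loop. This increases $\dim J'$, so $J'=J$ after at most $N$ rounds. Finally we add all rotations. □

## 3 Replacing the Stack by a Counter

We first state two conditions and show that they are necessary and efficiently testable. Then we construct a VCA from these conditions alone.

### 3.1 The Two Conditions

**Sliding.** A VCA cannot tell the exact position of a factor that lies between two long periodic ascents. The first condition says that such a factor may be moved away from the returns that match it.

Take two loops of $\mathcal L$, possibly equal, and let $e$ be the product of their depths. Let $(x,y)$ and $(x',y')$ be their powers of depth $e$, and put $E=T(x,y)$, $E'=T(x',y')$ and $G=T(x',y)$. Passing to these powers does not change $E^\omega$ or $E'^{\,\omega}$.

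**Definition 3.** *Condition* (S) *holds if, for any two loops of $\mathcal L$, all $\varphi\in\Phi$, all $t\ge0$ and all contexts $(u,z)$ of depth $et$,*
$$\varphi\,E^\omega\,T(u,z)\,E'^{\,\omega}=\varphi\,E^\omega\,T(u,y^t)\;G^{\,\omega+t(\omega-1)}\;T(x'^{\,t},z)\,E'^{\,\omega}.\tag{3}$$

On the right-hand side $u$ and $z$ no longer meet. The condition fails, for example, for the Dyck language over two pairs of brackets.

**Lemma 3.** *If $L$ is VCA-acceptable, then* (S) *holds. Whether* (S) *holds can be decided in polynomial time.*

*Proof (of Lemma 3).* Let an $m$-VCA accept $L$. By linearity it suffices to prove (3) for $\varphi=\lambda T(u_0,z_0)$ with $|u_0|\ge m$, applied to the value of a word $w\in \mathit{WM}$. Choose a multiple $k\ge t+\omega$ of $\omega$ such that $x^k$ and $x'^{\,k}$ induce idempotent maps on the states under $\delta_m$. The words
$$u_0\,x^{2k}\,u\,x'^{\,k}\qquad\text{and}\qquad u_0\,x^{k}\,u\,x'^{\,2k}$$
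have the same counter value. They reach the same state, because only $\delta_m$ is used after $u_0$. Append $w\bar z_1$ to both, where $z_1=z_0\,y^{2k}z\,y'^{\,k}$. Pairing the blocks level by level gives
$$\varphi E^{2k}\,T(u,z)\,E'^{\,k}[w]=\varphi E^{k}\,T(u,y^t)\,G^{k-t}\,T(x'^{\,t},z)\,E'^{\,k}[w].$$
The exponents $k-t$ and $\omega+t(\omega-1)$ are at least $\omega$ and congruent modulo $\omega$. This proves (3).

For the test, fix two loops and a basis element $\varphi$ of $\Phi$. It suffices to consider contexts of basis blocks. Read $(u,z)$ one pair of blocks at a time. Maintain the position modulo $e$, the operator of the part read so far, and the tensor product of the three partial products for $T(u,y^t)$, $G^{\omega+t(\omega-1)}$ and $T(x'^{\,t},z)$. Every update is linear. At positions divisible by $e$, the difference of the two sides of (3) is a linear function of these data.

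This is a weighted word automaton of dimension $e(d^2+d^6)$. We check that its output is always zero by computing the span of its reachable vectors [18]. □

**Filling.** A VCA also cannot tell how deep a valley between two high peaks is, as long as the counter does not fall below the threshold. The second condition says that such a valley, together with its peaks, can be replaced by an element of $V$. We identify this element through a few measurements.

**Definition 4.** *A* probe *consists of a functional $\psi\in\Phi$, a loop $(x,y)\in\mathcal L$ with $\psi\,T(x,y)^\omega=\psi$, and a context $(u,z)$ with $N\le|u|\le N^2+N$. Its* measurement *on a balanced word $\beta$ with dip at most $N$ is $g(\beta)=\psi[u\beta\bar z]$.*

By Lemma 2, $\Phi$ is spanned by polynomially many functionals
$$\lambda AE^\omega A'=(\lambda AE^{2\omega-N})\,(E^NA'),$$
where $E$ is the operator of a loop in $\mathcal L$ and $A,A'$ are operators of contexts of depth less than $N$. The first factor lies in $\Phi$ and is fixed by $E^\omega$. The second is the operator of a context of depth between $N$ and $N^2+N$.

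We can therefore compute at most $d$ probes whose functionals $\varphi_i=\psi_iT(u_i,z_i)$ form a basis of $\Phi$. Let $g_i$ be their measurements. Choose $\nu_i\in V$ such that $\varphi_i(\nu_k)=1$ exactly if $i=k$, and put
$$\mathsf{fill}(\beta)=\sum_i g_i(\beta)\,\nu_i .$$
Call a balanced word *framed* if its longest well-matched prefix and its longest well-matched suffix both have height at least $N$.

**Definition 5.** *For $0\le j\le N$, condition* (F$_j$) *holds if, for all contexts $(u,z)$ of depth $N$ and all framed words $\beta$ with dip $j$,*
$$\lambda[u\,\beta\,\bar z]=\lambda\,T(u,z)\,\mathsf{fill}(\beta).\tag{4}$$

Condition (F$_0$) always holds. Indeed, for well-matched $\beta$ the vectors $[\beta]$ and $\mathsf{fill}(\beta)$ agree under every $\varphi_i$, hence under $\lambda T(u,z)\in\Phi$.

**Lemma 4.** *If $L$ is $m$-VCA-acceptable, then* (F$_j$) *holds for $1\le j\le N-m$. Each* (F$_j$) *can be decided in polynomial time.*

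The VCA may be far too large to be pumped within height $N$. Linearity lets us make the two peaks as high as we need.

*Proof (of Lemma 4).* Let $Q$ be the state set of an $m$-VCA for $L$, and write $\beta=w_0\bar vv'w_1$. By (1), both sides of (4) are bilinear in $([w_0],[w_1])\in I\times I$. So we may assume that $w_0$ and $w_1$ have height greater than $|Q|^{|Q|}$.

By the pigeonhole principle, $w_0=pp'p''$ with $\mathsf{cv}(p')>0$, where $p$ and $pp'$ induce the same map on $Q$ under $\delta_m$. Likewise $w_1=q''q'q$ with $\mathsf{cv}(q')<0$, where $q$ and $q'q$ induce the same map. Let $a=-j\,\mathsf{cv}(q')$, $b=j\,\mathsf{cv}(p')$ and
$$\beta^+=p\,p'^{\,1+a}\,p''\;\bar v\,v'\;q''\,q'^{\,1+b}\,q .$$
This word is balanced, and its valley has been raised by at least $j$. Hence it is well matched. It induces the same map as $\beta$ under $\delta_m$.

In a context $(u,z)$ of any depth at least $N$, both words are read at counter values at least $N-j\ge m$. Therefore
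$$\lambda[u\beta\bar z]=\lambda T(u,z)[\beta^+].\tag{5}$$
Each $\psi_i$ is a sum of functionals $\lambda T(u_0,z_0)$. Applying (5) to the contexts $(u_0u_i,z_0z_i)$ gives $g_i(\beta)=\varphi_i[\beta^+]$. So $\mathsf{fill}(\beta)$ and $[\beta^+]$ agree under all of $\Phi$, and (4) follows from (5).

For the test, substitute each pair of basis vectors of $I$ for $[w_0]$ and $[w_1]$. Read the levels $N,N-1,\dots,1$ in this order. The input letter for a level consists of the basis blocks of $u$ and $z$ on that level and, during the first $j$ steps, those of $v$ and $v'$.

By (1), the left-hand side of (4) is computed by linear updates of an element of $V\otimes V$ for $j$ steps, followed by multiplication and linear updates in $V$. Each summand $g_i(\beta)\cdot\lambda T(u,z)\nu_i$ on the right is computed in $V\otimes V\otimes V$. The first two factors evaluate (1) for the fixed context $(u_i,z_i)$ and are contracted to a scalar after $j$ steps. The third factor evaluates $T(u,z)\nu_i$. So (4) is again a zero test for a weighted word automaton of polynomial size. □

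### 3.2 Data Structure

Throughout this subsection we assume (S). Our goal is to compute the measurement of a probe with polynomially many bits of memory.

For $x\in X$, let $\rho(x)$ be the following matrix, whose rows and columns are indexed by $\mathcal L$ and whose entries lie in $\mathrm{End}(V)$. Row $\ell$ contains $T(x,y_1)$ in the column of the rotation of $\ell$, where $y_1$ is the first down-block of $\ell$. All other entries are zero. Over $\mathbb F_2$ this matrix has size at most $dN^2=D$.

Extend $\rho$ multiplicatively and linearly to each $X^{\otimes h}$, and call $\rho(\xi)$ the *fingerprint* of $\xi$. The only possibly nonzero entry in row $(x,y)$ of $\rho(\xi)$ is $T(\xi,\hat y)$, where $\hat y$ consists of the first $h$ blocks of $yyy\cdots$.

**Lemma 5.** *Let $\xi\in X^{\otimes h}$ with $\rho(\xi)=0$. Then $\varphi\,T(\xi,z)\,B=0$ for all $\varphi\in\Phi$, $z\in Y^h$ and $B\in J$.*

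Thus, away from the two ends of a stack, only the fingerprint matters.

*Proof (of Lemma 5).* By Lemma 2 and linearity, we may assume
$$\varphi=\varphi_0E^\omega T(u_1,z_1)\qquad\text{and}\qquad B=T(u_2,z_2)E'^{\,\omega}A',$$
where $\varphi_0\in\Phi$, $A'\in J_0$, and $E,E'$ are the operators of loops $\ell,\ell'\in\mathcal L$.

Write $E'=CC'$, where $C$ is the operator of the first pair of blocks of $\ell'$. Then $C'C$ is the operator of the rotation of $\ell'$, and
$$E'^{\,\omega}=E'^{\,2\omega}=C\,(C'C)^\omega\,(C'C)^{\omega-1}C'.$$
So we can lengthen $(u_2,z_2)$ by one level if we rotate $\ell'$ and change $A'$. We do this until $|u_1|+h+|u_2|$ is a multiple $et$ of the product $e$ of the depths of $\ell$ and $\ell'$.

Now apply (3), extended linearly, to $(u_1\xi u_2,\,z_1zz_2)$. The right-hand side contains $T(u_1\xi u_2,y^t)$. This operator has a factor $T(\xi,\hat y)$, where $\hat y$ consists of $h$ consecutive blocks of $yyy\cdots$. That factor is an entry of $\rho(\xi)$, in the row of $\ell$ rotated $|u_1|$ times. Hence it is zero. □

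In the next lemma we allow every $\mu\in V$ as an additional internal symbol with value $\mu$. Replacing a well-matched factor by its value does not change the action of a word on stacks, so it does not change any measurement.

**Lemma 6.** *For every probe there is a deterministic finite automaton that outputs $g(\beta)$ after reading any balanced word $\beta$ with dip at most $N$. Its states are bit strings of polynomial length. Its initial state, transitions and output are computable in polynomial time.*

The automaton imagines a very long periodic stack below the context of the probe. It keeps a window at the top and a fingerprint of everything else. A call moves one block from the window into the fingerprint. A return moves one block back, by solving linear equations.

*Proof (of Lemma 6).* Let the probe consist of $\psi$, $\ell=(x,y)$ and $(u,z)$. Put $W=|u|$ and $P=\omega|x|$.

*Available fingerprints.* Let $\rho'(\xi)=\rho(x^\omega\xi)$ and $R_h=\rho'(X^{\otimes h})$. Then $R_{h+1}=R_h\,\rho(X)$. Since $\rho(x^\omega)$ is idempotent, $R_h\subseteq R_{h+P}$. The chain $R_0\subseteq R_P\subseteq R_{2P}\subseteq\cdots$ is constant once two consecutive terms agree, and its dimensions are at most $D^2$. Hence
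$$R_{h+P}=R_h\qquad\text{for all } h\ge D^2P.$$
For such $h$, a basis of $R_h$ can be computed in polynomial time from $h\bmod P$, by repeated squaring of the space $\rho(X)$. Put $k=(D^2+1)\omega$ and $H=k|x|$. Then $P$ divides $H$, and $H-N\ge D^2P$.

*Compression.* For a stack $s$ of level $h+W$, let $\pi(s)\in R_h\otimes X^{\otimes W}\otimes V$ be the result of applying $\rho'$ to its first $h$ factors. We claim that stacks of the same level with the same image under $\pi$ are $\psi$-equivalent.

The kernel of $\pi$ is spanned by stacks $\xi\otimes u'\otimes\mu$ with $\rho'(\xi)=0$ and $u'\in X^W$. For $z'\in Y^h$ and $z''\in Y^W$, the equation $\psi T(x,y)^\omega=\psi$ gives
$$\langle\xi\otimes u'\otimes\mu\mid z'z'',\nu\rangle_\psi=\psi\;T(x^\omega\xi,\,y^\omega z')\;T(u',z'')(\mu\nu).\tag{6}$$
Since $W\ge N$, we have $T(u',z'')\in J$. So (6) is zero by Lemma 5, which proves the claim.

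*States.* Let $s_0=x^ku\otimes1$, a stack of level $H+W$. We maintain the following invariant.

> After a prefix $p$ of $\beta$, the automaton holds $\mathsf{cv}(p)\bmod P$ and $\pi(s)$ for some stack $s$ that is $\psi$-equivalent to $s_0\cdot p$.

Let $h=H+\mathsf{cv}(p)$. Then $h\ge D^2P$, so the stored residue determines $R_h$. The tensor $\pi(s)$ is stored as a list of matrices $M_0,\dots,M_{W+1}$, each with at most $D^2$ rows and columns:

- $M_0$ is a single row with entries in $R_h$;
- $M_1,\dots,M_W$ have entries in $X$;
- $M_{W+1}$ is a single column with entries in $V$.

The list denotes the matrix product in which entries are multiplied by $\otimes$. It takes polynomially many bits. Initially all matrices have size $1\times1$, since $\pi(s_0)=\rho(x)^\omega\otimes u\otimes1$.

*Transitions.* On an internal symbol $a$, multiply the entries of $M_{W+1}$ by $[a]$ from the right. The result is $\pi(s\cdot a)$.

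On a call $c$, replace each entry $\mu$ of $M_{W+1}$ by $\mu c$ and append the matrix $(1)$. Then replace $M_0,M_1$ by the row $M_0\,\rho(M_1)$, where $\rho$ is applied to each entry. The result is $\pi(s\cdot c)$.

On a return $r$, compute elements $b_1,\dots,b_{D^2}$ that span $R_{h-1}$. Since $R_h=R_{h-1}\rho(X)$, we can write the $j$-th entry of $M_0$ as $\sum_ib_i\,\rho(x_{ij})$ with $x_{ij}\in X$. Replace $M_0$ by the row $(b_i)$ followed by the matrix $(x_{ij})$.

Each $b_i$ has a preimage under $\rho'$ in $X^{\otimes(h-1)}$. Substituting these preimages in the new list gives a stack $s'$ with $\pi(s')=\pi(s)$. By the claim, $s'$ is $\psi$-equivalent to $s$. The automaton does not need to know $s'$. It replaces the last two matrices by the column $T(M_W,r)M_{W+1}$, with $T(\cdot,r)$ applied to each entry, and obtains $\pi(s'\cdot r)$.

In each case the list again has $W+2$ matrices within the size bound, and the invariant is preserved by (2). On inputs with larger dip we apply the same rules, taking $h$ to be $H$ plus the stored residue.

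*Output.* After $\beta$ the invariant gives
$$g(\beta)=\psi\,T(x,y)^k[u\beta\bar z]=\langle s_0\cdot\beta\mid y^kz,1\rangle_\psi=\langle s\mid y^kz,1\rangle_\psi .$$
Identity (6) holds for every $\xi$. For $z'=y^k$, its operator $T(x^\omega\xi,y^{\omega+k})$ is the entry $(\ell,\ell)$ of $\rho'(\xi)$. So we replace each entry of $M_0$ by its $(\ell,\ell)$ entry, and each entry $x'$ of $M_i$, for $1\le i\le W$, by $T(x',y')$, where $y'$ is the $i$-th block of $z$. Multiplying the list out and applying $\psi$ yields $g(\beta)$. □

### 3.3 The Algorithm

We now combine the automata of Lemma 6 into a VCA.

**Lemma 7.** *Let $0\le m\le N$. If* (S) *holds and* (F$_j$) *holds for $1\le j\le N-m$, then a succinct $m$-VCA for $L$ can be constructed in polynomial time.*

The VCA stores the stack until it reaches level $2N$. From then on it runs the probes and loses track of the level. To prepare for the final descent, it treats every position as if it were the last one on level $2N$. Only $2N+1$ of these hypotheses are alive at any time.

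*Proof (of Lemma 7).* The automaton has two modes.

*Low mode.* The automaton holds a plain stack of level less than $2N$, initially $1$, and applies each input symbol to it. Suppose that a call produces the stack $u\otimes x_{N+1}\otimes\dots\otimes x_{2N}\otimes1$, where $u\in X^N$. The automaton then stores $u$, starts the automata of Lemma 6 for all chosen probes, and feeds them $x_{N+1},\dots,x_{2N}$. A block $\mu c$ is fed as the two symbols $\mu$ and $c$. It then enters high mode.

*High mode.* Each input symbol is passed to the probe automata. In addition, the automaton maintains *threads*. A thread consists of a level and, possibly, a plain stack of that level.

- At every position, including the first, a thread is started with level $2N$ and no stack.
- When a thread without a stack has level $N$ and the next symbol is a return, it first receives the stack $u\otimes\sum_io_i\nu_i$. Here $o_i$ is the output of the $i$-th probe automaton before that return.
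- On a symbol $a$, each thread adds $\mathsf{cv}(a)$ to its level. It is discarded if the new level is not in $\{0,\dots,2N-1\}$. Otherwise it applies $a$ to its stack, if it has one.

The levels of the threads are pairwise distinct, so there are at most $2N+1$ threads.

If a function $\delta_k$ with $k<m$ is invoked in high mode, the automaton adopts the stack of the thread with level $k$ and processes the symbol in low mode. A state is final if its stack has level $0$ and is mapped to $1$ by $\lambda$. In high mode this refers to the stack of the thread with level $0$. Cases left undefined lead to a rejecting sink.

*Correctness.* Consider a well-matched input. We show that the stack held in low mode after a prefix $p$ is $\lambda$-equivalent to $1\cdot p$, and that the same holds for the stack used for acceptance. This suffices, since $1\cdot w=[w]$ for $w\in \mathit{WM}$. Steps in low mode preserve the property by (2).

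Consider a phase in high mode. It ends when the counter first reaches $m-1$ or, if $m=0$, at the end of the input. In both cases the counter is then less than $N$. In particular, every phase in low mode begins below level $N$.

Let $p$ be the prefix ending with the last call from level $N-1$ to level $N$ before the phase under consideration. This call was processed in low mode and produced the stack $u\otimes1$, which is $\lambda$-equivalent to $1\cdot p$ by induction. The probe automata receive exactly the input after $p$, with some well-matched factors replaced by their values.

Take the thread started at the last position of the phase at which the counter equals $2N$. From there to the end of the phase the counter stays below $2N$. So this thread survives, and its level equals the counter.

Let $p\beta$ be the prefix read when the thread receives its stack, and let $r$ be the next symbol. The word $\beta$ is balanced and has dip $j\le N-m$. It reaches level $2N$ before it first goes below level $N$, and it stays on levels at least $N$ after the start of the thread. Hence $\beta$ is framed. By Lemma 6 the thread receives $u\otimes\mathsf{fill}(\beta)$. Condition (F$_j$), extended multilinearly, gives
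$$\langle(u\otimes1)\cdot\beta\mid z,1\rangle_\lambda=\langle u\otimes\mathsf{fill}(\beta)\mid z,1\rangle_\lambda\qquad\text{for all }z\in Y^N.$$
By the last identity in (2), the two stacks become $\lambda$-equivalent when $r$ is applied. From then on the stack of the thread is $\lambda$-equivalent to the true one. At the end of the phase this is the thread that the automaton selects.

*Size.* A state consists of $O(N)$ plain stacks of level at most $2N$, the levels of the threads, and the states of at most $d$ probe automata. It has polynomially many bits. Transitions and finality are computable in polynomial time, so circuits for them can be produced in polynomial time. □

Algorithm 1 collects the steps.

**Algorithm 1:** Finding a visibly one-counter automaton with least threshold

```
1  Compute J, Φ, I, the loops of Lemma 2, and the probes.
2  If (S) fails, report that L is not VCA-acceptable and stop.
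3  Find the largest j ≤ N such that (F_0), ..., (F_j) all hold.
4  Output m = N − j and the succinct m-VCA of Lemma 7.
```

### 3.4 Complexity of the Problem

**Theorem 1.** *Let $L\subseteq \mathit{WM}$ be given by a deterministic VPA, an unambiguous VPA, or a linear representation. One can decide in polynomial time whether $L$ is VCA-acceptable. If it is, one can compute in polynomial time the least $m$ such that $L$ is $m$-VCA-acceptable, together with a succinct $m$-VCA for $L$.*

*Proof (of Theorem 1).* By Lemma 1 we may start from a linear representation. Algorithm 1 runs in polynomial time by Lemmas 2, 3, 4 and 7. A negative answer is correct by Lemma 3. Otherwise the output accepts $L$ by Lemma 7. If $m=N-j>0$ and a smaller threshold were possible, Lemma 4 would give (F$_{j+1}$), contrary to the choice of $j$. □

In particular, if the language of an unambiguous VPA with $n$ states is VCA-acceptable, its least threshold is at most $n^4$. This threshold is attained with $2^{\mathrm{poly}(n,|\Sigma|)}$ states, which also bounds the width of the behavior graph of [13].

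Exponentially many states are necessary. Let $L_0$ be the Dyck language over two pairs of brackets. The words of $L_0$ consisting of $n$ calls followed by $n$ returns are accepted by a deterministic VPA with $O(n)$ states. They form a finite language, and a VCA for it needs different states for all $2^n$ sequences of $n$ calls. So no polynomial-time algorithm can output a transition table.

**Corollary 1.** *Deciding whether the language of a VPA is VCA-acceptable is P-complete for deterministic VPAs and EXPTIME-complete for nondeterministic VPAs. The same holds for $m$-VCA-acceptability, whether $m$ is fixed or part of the input.*

*Proof (of Corollary 1).* The upper bounds follow from Theorem 1 and the exponential determinization of [1].

For the lower bounds, take $L_0$ over fresh brackets and a fresh internal symbol $\#$. For $K\subseteq \mathit{WM}$, the language $K\#L_0$ is empty if $K$ is. Otherwise it is not VCA-acceptable: for $w\in K$ and every $h$, the $2^h$ extensions of $w\#$ by $h$ opening brackets require different states.

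A deterministic VPA for $K$ yields one for $K\#L_0$ in logarithmic space. Emptiness of deterministic VPAs is P-hard, by reduction from emptiness of tree automata [6], labeling each node with the transition used there.

For a nondeterministic VPA $\mathcal A$, deciding $L(\mathcal A)=\mathit{WM}$ is EXPTIME-hard, by reduction from universality of tree automata [17, 1]. Take $K=\mathit{WM}\setminus L(\mathcal A)$. Among the well-matched words over the enlarged alphabet, the complement of $K\#L_0$ is the union of $L(\mathcal A)\#L_0$ and the complement of $\mathit{WM}\#L_0$. It therefore has a VPA of polynomial size. Finally, $m$-VCAs are closed under this complementation. □

The *term encoding* of a tree with root label $c$ is $c\,w\,r$, where $w$ is the concatenation of the encodings of its subtrees and $r$ is the only return symbol. A *validator* for a set of trees is a finite automaton that classifies the encodings of all trees correctly.

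**Corollary 2.** *Let a set of trees be given by a DTD whose content models are deterministic finite automata, or by an unambiguous VPA for its term encodings. One can decide in polynomial time whether it has a validator under the term encoding and, if so, construct circuits for one.*

*Proof (of Corollary 2).* Such a DTD yields a deterministic VPA that pushes the state of the parent's content automaton. The encodings of trees with root label $c$ are exactly the words $cwr$ with $w\in \mathit{WM}$. Let $L_c$ be the set of those $w$ for which the tree belongs to the given set. It is represented by using $\lambda e_{c,r}$ in place of $\lambda$.

A validator yields a $0$-VCA for every $L_c$. Conversely, given these $0$-VCAs, a validator reads $c$ and runs the one for $L_c$ with a delay of one symbol. Now apply Theorem 1 to each $L_c$. □

Finally, we return to learning. Well-matched words correspond bijectively to the parse trees of the grammar $S\to\varepsilon\mid aS\mid cSrS$, so they can be exchanged as directed acyclic graphs (DAGs) of these trees. Marušić and Worrell [11] learn multiplicity tree automata over a field from membership and equivalence queries on DAGs. The numbers of queries and field operations are polynomial in the sizes of the target and of the largest counterexample.

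**Corollary 3.** *Let an unknown language $L\subseteq \mathit{WM}$ be accepted by an unambiguous VPA with $n$ states. Suppose that a teacher answers membership queries and equivalence queries for linear representations, with words exchanged as DAGs. Then a learner can decide whether $L$ is VCA-acceptable and, if so, find a succinct VCA with least threshold, in time polynomial in $n$, $|\Sigma|$ and the size of the largest counterexample.*

*Proof (of Corollary 3).* A linear representation is a multiplicity tree automaton over $\mathbb F_2$ on parse trees, with leaf vector $1$ and operations $\mu\mapsto[a]\mu$ and $(\mu,\mu')\mapsto e_{c,r}(\mu)\mu'$. So the target has dimension at most $n^2$.

Conversely, consider such an automaton on a space $U$, with leaf vector $\iota$, linear operations $B_a$, bilinear operations $B_{c,r}$ and output functional $\gamma$. An equivalent linear representation is given by $V=\mathrm{End}(U)$, $[a]=B_a$, $e_{c,r}(M)=B_{c,r}(M\iota,\cdot)$ and $\lambda(M)=\gamma(M\iota)$. We run the learner of [11], translate its conjectures in this way, and apply Theorem 1 to the last one. □

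Unlike in [13], the intermediate conjectures are not VCAs. In exchange, the learner needs no promise that a VCA exists, and its running time does not depend on the width of the behavior graph.

## 4 Conclusion

For deterministic and unambiguous visibly pushdown automata, we can decide in polynomial time whether an equivalent visibly one-counter automaton exists. Within the same bound we find the least threshold and construct circuits for the automaton. For DTDs with deterministic content automata this separates the two encodings of trees sharply: the existence of a finite-state validator is undecidable with labeled closing tags [4] and decidable in polynomial time with a single closing symbol.

Our polynomials have high degree, and we have not tried to minimize the number of states. It would be useful to know how closely the least number of memory bits can be approximated in polynomial time. The question of [13] about learning automata that push their input symbols is not addressed here.
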